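# A Projection–Regularized Newton Method for Impedance Tomography in the Disc and its Local Convergence without Cone or Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider electrical impedance tomography in the unit disc with point electrodes, for conductivities $e^{2a}$ with $a\in H_0^m$, $m\ge 60$. Newton's method is regularized by projection onto the data of finitely many electrodes, which are added one at a time in van der Corput order. We prove that a strongly damped version and a higher order version of this method converge locally to every such conductivity. This holds for exact data and, with an a priori stopping rule, as the noise level $\delta$ tends to zero, with a logarithmic rate in $C^2$. No nonlinearity condition, source condition or smallness of the contrast is assumed. The higher order version takes $O(|\log\delta|)$ steps. The proof shows that the problem posed by each new electrode is almost linear on bounded sets of conductivities that fit the previous ones.

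**Key words.** Nonlinear ill–posed problems, regularization by projection, Newton's method, Calderón problem, point electrodes

**AMS(MOS) Subject Classifications:** 35R30, 65J15, 65J20, 32W05

## 1 Introduction

Electrical impedance tomography (EIT) is the standard example of parameter identification from boundary measurements, and it is commonly solved by Newton type iterations. Let $D\subset\mathbb C$ be the unit disc and let $x_0,x_1,\ldots\in\partial D$ be electrodes. In the point electrode model [10], a unit current from $x_j$ to $x_0$ generates the potential $u_j^a$ with

$$\nabla\cdot(e^{2a}\nabla u_j^a)=0\ \text{ in }D,\qquad \partial_\nu u_j^a=\delta_{x_j}-\delta_{x_0}\ \text{ on }\partial D. \tag{1}$$

The unknown $a$ lies in the real Hilbert space $X=H_0^m(D)$. Put $u_j^0=\frac1\pi\log\frac{|z-x_0|}{|z-x_j|}$ and $v_j^a=u_j^a-u_j^0$. The inverse problem is

$$F(a)=y,\qquad F_{ij}(a):=v_j^a(x_i)-v_j^a(x_0),\quad i,j\ge1. \tag{2}$$

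We assume that $y=F(a^\dagger)$ and that symmetric data are given with

$$|y_{ij}^\delta-y_{ij}|\le\delta . \tag{3}$$

Without a source condition, convergence proofs for iterative regularization methods usually require the tangential cone condition [11]

$$\|F(b)-F(a)-F'(a)(b-a)\|\le\eta\|F(b)-F(a)\| \tag{4}$$

or the range invariance condition

$$F'(b)=F'(a)R_a^b,\qquad \|R_a^b-I\|\le C\|b-a\|. \tag{5}$$

Kaltenbacher [14] regularizes Newton's method by projection in image space. She proves convergence under conditions of either type, and in her Remark 2 proposes (5) for problems with boundary measurements.

For EIT, (4) has been verified for finite-dimensional classes of conductivities ([7], [20]) and for special pairs $a,b$, such as ordered ones [17]. A form of (5) holds for relaxed problems in which artificial unknowns are added and penalized. This gives convergence and rates for schemes built on the relaxation ([15], [16]). Complex geometrical optics solutions lead to a convergent iteration for finite-dimensional unknowns [1]. They also lead to the regularized D-bar method [19], which is not of Newton type, but is global and needs far less smoothness than we do. Closest in spirit to our approach is the Gauss–Newton method preconditioned by resistor networks [3], whose fast convergence has been observed numerically. We know of no earlier convergence theorem for a Newton type method, applied to the EIT forward map itself, that covers a full neighbourhood of an arbitrary smooth conductivity in an infinite-dimensional space.

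We prove such a theorem for two variants of the method of [14], for $m\ge60$ and a specific sequence of electrodes. Let $F_N=(F_{ij})_{1\le i,j\le N}$. The main estimate says that, on any bounded subset of $X$ and for large $N$,

$$F_{N-1}(a)=F_{N-1}(b)\ \Longrightarrow\ \big\|F_N'(a)^\dagger\big(F_N(b)-F_N(a)-F_N'(a)(b-a)\big)\big\|\le CN^{56-m}\|b-a\|^2. \tag{6}$$

This is an affine covariant condition in the sense of [9], restricted to the level sets of the previous projection. Its constant tends to zero, although our bound for $\|F_N'(a)^\dagger\|$ grows exponentially.

Section 2 defines the methods and deduces their convergence from a stable form of (6). Section 3 proves that estimate, with the technical lemmas deferred to the Appendix. We use the first order system of Brown and Uhlmann [4], Hörmander's $L^2$ method [12], and the approximation idea of Hörmander and Wermer [13]. The main new tool is an inequality for sums of products of solutions of (1), modelled on the Bernstein–Walsh inequality for polynomials (cf. [18]).

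Throughout, $\|\cdot\|$ is the norm of $X$ or of its complexification $X_{\mathbb C}$, and $|\cdot|$ applied to a matrix is the largest modulus of an entry. The constants $c,C>0$ depend only on $m$ and on the radius $R$ introduced below. "Large $N$" is meant in the same uniform sense.

## 2 The Newton methods. Convergence analysis.

We fix $m\ge60$ and take the electrodes in van der Corput order:

$$x_j=\exp\Big(2\pi i\sum_l\epsilon_l2^{-l-1}\Big)\quad\text{for } j=\sum_l\epsilon_l2^l,\ \epsilon_l\in\{0,1\}.$$

Thus the sequence begins $1,-1,i,-i$, and each new electrode bisects a largest gap. Elements of $X_{\mathbb C}$, extended by zero, belong to $C^{m-2}(\mathbb C)$.

**Lemma 1.** *Consider complex $a,b\in C^2(\bar D)$ that vanish with their gradients on $\partial D$ and have imaginary parts of modulus less than $3/4$. For $2\le p<\infty$, the map $a\mapsto v_j^a\in W^{2,p}(D)/\mathbb C$ is holomorphic, and it is bounded on bounded sets uniformly in $j$. Moreover, $F_{ij}=F_{ji}$ and*

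$$F_{ij}(b)-F_{ij}(a)=-\int_D(e^{2b}-e^{2a})\nabla u_i^a\cdot\nabla u_j^b. \tag{7}$$

*Proof.* See the Appendix.

By Cauchy's estimates, the $F_{ij}$ and their first two derivatives are bounded on bounded subsets of $X$, uniformly in $i,j$.

We regard $F_N$ as a map into the symmetric matrices with the Frobenius product. Put $A_N(a)=F_N'(a)$ and $V_N(a)=\mathcal N(A_N(a))^\perp$, and let $\Pi_N(a)$ be the orthogonal projection onto $\mathcal N(A_N(a))$. With this choice of projections, the step of [14, (21)] is

$$s_N(a)=-A_N(a)^\dagger\big(F_N(a)-y_N^\delta\big)+\Pi_N(a)(a_0-a). \tag{8}$$

We pass from $a_{N-1}$ to $a_N$ in one of two ways.

**Method A (damped steps).** Starting from $a^{(0)}=a_{N-1}$, perform $\lceil5Ne^{5N}\rceil$ steps

$$a^{(k+1)}=a^{(k)}+e^{-5N}s_N(a^{(k)}), \tag{9}$$

and call the result $a_N$.

**Method B (one step of higher order).** Let $a=a_{N-1}$. If $A_N(a)$ is surjective, then

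$$b(t)=a+t\,\Pi_N(a)(a_0-a)+q(t),\qquad F_N(b(t))=(1-t)F_N(a)+ty_N^\delta \tag{10}$$

determines an analytic germ $q(t)\in V_N(a)$ with $q(0)=0$. Let $a_N$ be the value at $t=1$ of the Taylor polynomial of $b$ of degree $8N$.

The Taylor polynomial of degree one would give $a+s_N(a)$. Each further coefficient is obtained by applying the same operator $A_N(a)^\dagger$ to an expression in the previous ones. Method B can be viewed as an inverse Born series (cf. [2]) that is restarted after each electrode.

Both methods are stopped at

$$N(\delta)=\lfloor\tfrac15\log(1/\delta)\rfloor,\qquad N(0)=\infty. \tag{11}$$

Their analysis rests on the following theorem, which is proved in Section 3.

**Theorem 1.** *Let $R>0$, $a\in X$ and $b\in X_{\mathbb C}$, with $\|a\|,\|b\|\le R$ and $|\operatorname{Im}b|\le\frac12$. Let $N$ be large, and write $A_N=A_N(a)$ and $\varepsilon=|F_N(b)-F_N(a)|$. Then $A_N$ is surjective, and*

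$$\|A_N^\dagger E\|\le Ce^{2N}|E|\quad\text{for all symmetric matrices }E, \tag{12}$$

$$\|h\|_{C^2}\le CN^{17-m}\|h\|\quad\text{for all }h\in\mathcal N(A_N), \tag{13}$$

$$\|b-a\|_{C^2}\le CN^{17-m}\|b-a\|+Ce^{3N}\varepsilon, \tag{14}$$

$$\big\|A_{N+1}^\dagger\big(F_{N+1}(b)-F_{N+1}(a)-A_{N+1}(b-a)\big)\big\|\le CN^{56-m}\|b-a\|^2+Ce^{4N}\varepsilon. \tag{15}$$

Surjectivity at $a=0$ is known from [6]. Note that $\varepsilon$ in (15) does not involve the new electrode.

**Theorem 2.** *For every $R>0$ there are $N_*$ and $C$ such that the following holds for Methods A and B. Let $\|a_0\|,\|a^\dagger\|\le R$, let (3) hold, and assume one of the following.*

1. *$\|a_0-a^\dagger\|\le\rho$ and $\delta\le\rho$, where $\rho=\rho(a^\dagger,m,R)>0$ is sufficiently small. The iteration starts from $a_0$ at level $N=1$. In this case put $N_1=N_*$.*
2. *$|F_{N_1}(a_0)-y_{N_1}|\le e^{-5N_1}$ for some $N_1\ge N_*$. The iteration starts from $a_{N_1}:=a_0$.*

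*Then the iterates are well defined, and for $N_1<N\le N(\delta)$*

$$\|a_N-a^\dagger\|\le\eta_N,\qquad \|a_N-a^\dagger\|_{C^2}\le CN^{17-m}, \tag{16}$$

*where the sequence $\eta_N$ tends to zero and does not depend on the noise. In particular, $a_N\to a^\dagger$ in $X$ if $\delta=0$. For noisy data, as $\delta\to0$,*

$$a_{N(\delta)}\to a^\dagger\ \text{ in }X,\qquad \|a_{N(\delta)}-a^\dagger\|_{C^2}=O(|\log\delta|^{17-m}).$$

*Proof.* Let $\mathcal B=\{a\in X:\|a-a^\dagger\|\le2R+1\}$. We use Theorem 1 with radius $20(R+1)$. Put

$$\alpha_N=\sup_{a\in\mathcal B}\|\Pi_N(a)(a_0-a^\dagger)\|\le2R.$$

For $g\in C_c^\infty(D)$ and a unit vector $h\in\mathcal N(A_N(a))$, integration by parts gives

$$|\langle a_0-a^\dagger,h\rangle|\le\|a_0-a^\dagger-g\|+C_g\|h\|_\infty .$$

So (13) and density imply $\alpha_N\to0$.

We prove by induction that

$$a_N\in\mathcal B,\qquad |F_N(a_N)-y_N|\le Ne^{-5N}. \tag{17}$$

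In case 2 this holds at $N=N_1$. In case 1, surjectivity of $A_{N_*}$ implies surjectivity at all lower levels. Hence $a_{N_*}$ is a continuous function of $(a_0,y^\delta_{N_*})$ near $(a^\dagger,y_{N_*})$, where its value is $a^\dagger$. This gives (17) at $N=N_*$ for small $\rho$.

Now let $N_1<N\le N(\delta)$, so that $\delta\le e^{-5N}$, and assume (17) at level $N-1$. With all operators evaluated at $a$,

$$a+s_N(a)-a^\dagger=\Pi_N(a_0-a^\dagger)+A_N^\dagger\big(F_N(a^\dagger)-F_N(a)-A_N(a^\dagger-a)\big)+A_N^\dagger(y_N^\delta-y_N).$$

By (12) and (15), therefore,

$$a\in\mathcal B,\quad |F_{N-1}(a)-y_{N-1}|\le N^2e^{-5N}\quad\Longrightarrow\quad\|a+s_N(a)-a^\dagger\|\le\alpha_N+CN^{-4}. \tag{18}$$

For large $N$ the last bound is less than $2R+1$, and then $\|s_N(a)\|\le4R+2$.

*Method A.* Put $\omega=e^{-5N}$ and $r^{(k)}=F_N(a^{(k)})-y_N$. As long as the hypothesis of (18) holds,

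$$\|a^{(k+1)}-a^\dagger\|\le(1-\omega)\|a^{(k)}-a^\dagger\|+\omega(\alpha_N+CN^{-4}),$$

$$|r_{ij}^{(k+1)}|\le(1-\omega)|r_{ij}^{(k)}|+\omega\delta+C\omega^2 .$$

The second inequality is Taylor's formula. It gives $|r^{(k)}_{ij}|\le(1-\omega)^k|r^{(0)}_{ij}|+C\omega$. Applied to $i,j\le N-1$, and together with the first inequality, this shows that the hypothesis of (18) persists. At the last step $(1-\omega)^k\le e^{-5N}$, so

$$\|a_N-a^\dagger\|\le\alpha_N+CN^{-4},\qquad |F_N(a_N)-y_N|\le Ce^{-5N}. \tag{19}$$

*Method B.* Let $a=a_{N-1}$. In the finite-dimensional space $V_N(a)_{\mathbb C}$ consider

$$\mathcal O=\{q:\ \|q\|<8R+5,\ \|q\|_\infty<\tfrac14\}.$$

For complex $|t|\le2$ and $q\in\bar{\mathcal O}$, put $b=a+t\,\Pi_N(a_0-a)+q$. By (13), $b$ satisfies the assumptions of Theorem 1. The map

$$\Psi_t(q)=A_N^\dagger\big(F_N(b)-(1-t)F_N(a)-ty_N^\delta\big)$$

is holomorphic. At any of its zeros we have $|F_{N-1}(b)-F_{N-1}(a)|\le|t|N^2e^{-5N}$. So (14) and (15) give

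$$\|b-a\|_\infty\le CN^{-4},\qquad \|b-a-ts_N(a)\|\le CN^{-4}\|b-a\|^2+C|t|N^2e^{-N}. \tag{20}$$

Hence $\Psi_t$ has no zero on $\partial\mathcal O$. For $t=0$, (20) shows that $q=0$ is the only zero, and $\Psi_0'(0)=I$. The degree of $\Psi_t$ is thus one for all $|t|\le2$.

A holomorphic map of degree one has exactly one zero, and this zero is nondegenerate ([21, Chapter 9]). Therefore the germ (10) extends holomorphically to $|t|\le2$, with $\|b(t)\|\le C$. Cauchy's estimates give

$$\|a_N-b(1)\|\le C2^{-8N}\le Ce^{-5N}.$$

Since $F_N(b(1))=y_N^\delta$, (18) and (20) again imply (19).

For large $N$, (19) implies (17). Together with (14) it also gives (16). □

**Remark 1.** Method A takes $O(\delta^{-1}|\log\delta|)$ steps and uses only $F$ and $F'$. Method B takes $O(|\log\delta|)$ steps. At level $N$, each of its $8N$ Taylor coefficients requires $O(N)$ Neumann problems, and $V_N(a)$ is spanned by $O(N^2)$ Riesz representers. So Method B solves $O(|\log\delta|^3)$ linear boundary value problems in total.

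**Remark 2.** Case 2 does not require $\|a_0-a^\dagger\|$ to be small. The ball $\|a\|\le R$ is compact in $C^2(\bar D)$. It therefore has a finite subset, depending only on $m$ and $R$, that contains a suitable $a_0$ for every $a^\dagger$ in the ball.

## 3 Products of solutions. Proof of Theorem 1.

Let $a,b$ be as in Theorem 1. Put $n=N-1$ and $P=P_N=\prod_{j=0}^N(z-x_j)$, and let $L$ be the power of two with $L\le N+1<2L$. Then $z^{2L}-1=P\hat P$ with a polynomial $\hat P$.

The electrodes with indices in a dyadic block form a regular polygon. So $P$ and $\hat P$ are each products of factors $z^{2^l}-\epsilon$, with $|\epsilon|=1$ and distinct $2^l\le L$ (cf. [5]). One factor of $P$ is $z^L-1$. On $\bar D$ it follows that

$$|P|,\ |\hat P|,\ \Big|\frac P{1-z^L}\Big|\le2L,\qquad |P(z)|\ge\frac{1-|z|}{2L},\qquad |P'(x_j)|\ge1\quad(j\le N). \tag{21}$$

**Reflection.** Let $\Sigma$ be the Riemann sphere and $z^*=1/\bar z$. Extend $a$, $b$ and the potentials evenly under $z\mapsto z^*$, and define

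$$\psi_j^a=e^a\partial u_j^a,\qquad \psi^\sigma(z)=-\bar z^{-2}\psi(z^*),\qquad \mathcal D^a\psi=(1+|z|^2)(\bar\partial\psi+a_z\psi^\sigma).$$

Here derivatives are taken away from the electrodes. Then $(\psi_j^a)^\sigma=e^a\bar\partial u_j^a$, and (1) gives $\mathcal D^a\psi_j^a=0$. Let $U_N^a$ be the complex span of $\psi_1^a,\ldots,\psi_N^a$.

Recall that a section of $O(n)$ is a function $p$ on $\mathbb C$, represented near infinity by $z^np(1/z)$. The even extension of $v_j^a$ is in $W^{2,4}(\Sigma)$, by the Neumann condition. So $P\psi_j^a$ is a $W^{1,4}$ section of $O(n)$ for $j\le N$. We use the weight

$$W_N(z)=|P_N(z)|\max(1,|z|)^{-n}.$$

It satisfies $(W_N|\psi^\sigma|)(z)=(W_N|\psi|)(z^*)$. By (21) and Bernstein's inequality, $W_N|\psi^a_j|\le CN^2$.

**A distance.** Let $\mu$ be normalized arc length on $\partial D$ and $[z,w]$ the chordal distance. Define

$$d(z,w)=\min_{t\in\mathbb R}\int\Big|\log\frac{[z,x]}{[w,x]}-t\Big|\,d\mu(x)=\max_\theta\int\log\frac{|z-x|}{|w-x|}\,\theta(x)\,d\mu(x). \tag{22}$$

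The maximum is over real $\theta$ with $|\theta|\le1$ and $\int\theta\,d\mu=0$, and the equality is $L^1$–$L^\infty$ duality. The function $d$ is a pseudometric on $\Sigma$, invariant under reflection of either variable. For $z,w\in\bar D$,

$$\tfrac12|z-w|\le d(z,w)\le\min\Big\{1.82,\ C|z-w|\log\frac4{|z-w|}\Big\}. \tag{23}$$

For the lower bound take $\theta=\operatorname{Re}(\epsilon x)$ with $|\epsilon|=1$. The upper bounds follow from $\|\log|z-\cdot|\|_{L^2(\mu)}\le\pi/\sqrt{12}$ and by direct integration, respectively.

The function $\Phi=\log^+|z|+\log^+|w|+d(z,w)$ is plurisubharmonic. Indeed, it is continuous, and by (22) it is a supremum of sums of logarithmic potentials of the positive measures $(1\pm\theta)\mu$.

**Functions of two variables.** Call $Y(z,w)$ *admissible* if $\mathbf Y=P(z)P(w)Y$ is a continuous section of $O(n)\boxtimes O(n)$ with bounded $\bar\partial\mathbf Y$. Put

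$$\|Y\|_N=\sup W_N(z)W_N(w)e^{-nd(z,w)}|Y(z,w)|=\sup e^{-n\Phi}|\mathbf Y|,\qquad \mathcal DY=(\mathcal D_z^aY,\mathcal D_w^bY),$$

$$\kappa[Y](z)=-2\bar z^{-2}\big(Y(z,z^*)+Y(z^*,z)\big),\qquad z\in D.$$

Then $\kappa[\psi_i^a\otimes\psi_j^b]=e^{a+b}\nabla u_i^a\cdot\nabla u_j^b$, and (7) gives

$$F_{ij}(b)-F_{ij}(a)=-2\int_D\sinh(b-a)\,\kappa[\psi_i^a\otimes\psi_j^b],\qquad (A_Nh)_{ij}=-2\int_Dh\,\kappa[\psi_i^a\otimes\psi_j^a]. \tag{24}$$

We have $|P|^2|\kappa[Y]|\le4\|Y\|_N$, and $|h|\le C\|h\|_{C^2}(1-|z|)^2$ for $h\in X_{\mathbb C}$. So (21) gives

$$\Big|\int_Dh\,\kappa[Y]\Big|\le CN^2\|h\|_{C^2}\|Y\|_N. \tag{25}$$

For $K=\sum c_{ij}\psi_i^a\otimes\psi_j^b\in U_N^a\otimes U_N^b$ we have $4\pi^2\mathbf K(x_i,x_j)=c_{ij}P'(x_i)P'(x_j)$. Hence

$$|c_{jj}|\le C\|K\|_N,\qquad \sum|c_{ij}|\le Ce^{1.85N}\|K\|_N. \tag{26}$$

Finally put $r=1/(N\log N)$. In the standard charts of $\Sigma^2$, the weight $e^{-n\Phi}$ varies by a bounded factor on balls of radius $O(r)$, by (23). For $k$ continuous on a ball $B_r\subset\mathbb C^2$ we have the usual interior estimates

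$$\begin{aligned}|k(0)|&\le Cr^{-2}\|k\|_{L^2}+Cr\|\bar\partial k\|_\infty,\\ |k(\zeta)-k(0)|&\le C(|\zeta|/r)^{1/2}\big(\|k\|_\infty+r\|\bar\partial k\|_\infty\big),\qquad |\zeta|\le r/2.\end{aligned} \tag{27}$$

The next three lemmas hold for large $N$. Their proofs are in the Appendix.

**Lemma 2.** *Every $K\in U_N^a\otimes U_N^a$ satisfies $\|K\|_N\le C\,\Gamma(K)$, where*

$$\Gamma(K)=\sup_{z\in\Sigma}W_N(z)W_N(z^*)|K(z,z^*)|.$$

**Lemma 3.** *For every admissible $Y$ there is $K\in U_N^a\otimes U_N^b$ with $\|Y-K\|_N\le CN^3\|\mathcal DY\|_N$.*

**Lemma 4.** *Let $M=m-4$, $h\in X_{\mathbb C}$ and $S=\sum_{j=0}^MN^{-j}\|h\|_{C^j}$. There is an admissible $Y$ with*

$$\|Y\|_N\le CN^2\|h\|,\qquad\|\mathcal DY\|_N\le CN^{2-M}\|h\|,\qquad\Big|\int_Dh\,(\kappa[Y]-4\bar h)\Big|\le CN^{4-M}S\|h\|.$$

*Proof of Theorem 1.*

*Step 1: an inverse inequality.* Let $K=\sum c_{ij}\psi_i^a\otimes\psi_j^a$, where $\mathbf c=(c_{ij})$ is real and symmetric. The function $k=|P|^2\kappa[K]$ is real. Up to a constant of modulus 4, it is the representative of $\mathbf K$ in the chart $(z,1/w)$, evaluated at $(z,\bar z)$.

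By Lemma 2, $\max_{\bar D}|k|\ge c\|K\|_N$. By (27), there is a disc of radius $cr$ in $D$ on which $k$ has one sign and $|k|\ge c\|K\|_N$. Let $\beta\ge0$ be a standard bump function on this disc and put $h=|P|^2\beta$. Then (24), (21) and Bernstein's inequality give

$$|\langle A_N^*\mathbf c,h\rangle|\ge cr^2\|K\|_N,\qquad\|h\|\le CN^2r^{1-m}.$$

Consequently

$$\|K\|_N\le CN^{m+4}\|A_N^*\mathbf c\|. \tag{28}$$

With (26), this shows that $A_N$ is surjective. It also gives (12), because for real $E$

$$\|A_N^\dagger E\|=\sup_{\mathbf c\ne0}\Big|\sum c_{ij}E_{ij}\Big|\Big/\|A_N^*\mathbf c\|. \tag{29}$$

For complex $E$ we treat the real and imaginary parts separately.

*Step 2: proof of (13) and (14).* For $h\in X_{\mathbb C}$ put $\varepsilon_h=\max_{i,j\le N}|\int_D h\,\kappa[\psi_i^a\otimes\psi_j^b]|$. Lemma 3, (25) and (26) show that every admissible $Y$ satisfies

$$\Big|\int_Dh\,\kappa[Y]\Big|\le CN^5\|h\|_{C^2}\|\mathcal DY\|_N+Ce^{1.9N}\varepsilon_h\big(\|Y\|_N+\|\mathcal DY\|_N\big). \tag{30}$$

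Take $Y$ from Lemma 4 and use $\|h\|_{C^2}\le N^2S$. This gives

$$\|h\|_{L^2}^2\le CN^{9-M}S\|h\|+CN^2e^{1.9N}\varepsilon_h\|h\|.$$

The rescaled Sobolev inequality reads $S\le CN(\|h\|_{L^2}+N^{-m}\|h\|)$. Combining the two by Young's inequality, we get $S\le CN^{11-M}\|h\|+CN^Me^{2N}\varepsilon_h$. Hence

$$\|h\|_{C^2}\le CN^{17-m}\|h\|+Ce^{3N}\varepsilon_h.$$

With $b=a$ this gives (13).

From now on let $h=\sinh(b-a)$, so that $\varepsilon_h=\varepsilon/2$ by (24). The function $\sinh t/t$ has no zeros in $|\operatorname{Im}t|\le\frac12$, and $H^m(D)$ and $C^2(\bar D)$ are algebras. So $h$ and $b-a$ have comparable norms in both spaces, and (14) follows.

*Step 3: the remainder, when one factor omits the new electrode.* Let $E=F_{N+1}(b)-F_{N+1}(a)-A_{N+1}h$. This matrix is symmetric, and by (24)

$$E_{ij}=-2\int_Dh\,\kappa[\psi_i^a\otimes(\psi_j^b-\psi_j^a)].$$

For $K=\sum c_{ij}\psi_i^a\otimes\psi_j^a$ write $E(K)=\sum c_{ij}E_{ij}$. The differences $\psi_j^b-\psi_j^a$ have no poles. Indeed, Lemma 1 gives $(1+|z|^2)|\psi_j^b-\psi_j^a|\le C\|b-a\|_{C^2}$. In particular $|E|\le C\|b-a\|_{C^2}^2$.

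Let $K\in U_N^a\otimes U_{N+1}^a$ and put

$$\|K\|_*=\sup W_N(z)W_{N+1}(w)e^{-nd(z,w)}|K(z,w)|.$$

Then $Y=\sum c_{ij}\psi_i^a\otimes(\psi_j^b-\psi_j^a)$ is admissible at level $N$, and

$$\mathcal D_z^aY=0,\qquad\mathcal D_w^bY=-(1+|w|^2)(b-a)_w\,K^{\sigma},$$

where $\sigma$ acts on $w$. The factor $(b-a)_w$ vanishes on $\partial D$ and compensates the pole at $x_{N+1}$. So $\|\mathcal DY\|_N\le C\|b-a\|_{C^2}\|K\|_*$. Also $\|Y\|_N\le Ce^{1.9N}\|K\|_*$, by (26) at level $N+1$. Now (30) yields

$$|E(K)|\le C\big(N^5\|b-a\|_{C^2}^2+e^{3.8N}\varepsilon\big)\|K\|_*. \tag{31}$$

*Step 4: reduction to Step 3.* Write $x=x_{N+1}$ and $\psi=\psi_{N+1}^a$. For $v\in U_N^a$ and fixed $w$,

$$\sup_zW_N|v|e^{-nd(z,w)}\le CN^2\sup_zW_{N+1}|v|e^{-nd(z,w)}. \tag{32}$$

To see this, call the two suprema $\Lambda$ and $\Lambda'$. For $|z-x|\ge r$ the expression on the left is at most $Cr^{-1}\Lambda'$. In the disc $|z-x|<r$, subtract from $Pv$ the Cauchy transform of $\bar\partial(Pv)$ over this disc and apply the maximum principle. This gives $\Lambda\le Cr^{-1}\Lambda'+Cr\Lambda$, which proves (32).

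Let $K\in U_{N+1}^a\otimes U_{N+1}^a$ be symmetric with $\|K\|_{N+1}=1$. Write

$$K=K_0+v\otimes\psi+\psi\otimes v+c_*\,\psi\otimes\psi,\qquad K_0\in U_N^a\otimes U_N^a,\quad v\in U_N^a.$$

By (26), $|c_*|\le C$. Taking the residue at $w=x$ gives $W_{N+1}|v+c_*\psi|\le Ce^{nd(z,x)}$. So (32) gives $W_N|v|\le CN^4e^{nd(z,x)}$.

Let $\beta$ be a cutoff function supported in $|w-x|\le r$, equal to one for $|w-x|\le r/2$, with $|\nabla\beta|\le C/r$. The function $Y=v\otimes(1-\beta)\psi$ is admissible at level $N$. The function $\mathcal D^a((1-\beta)\psi)$ is supported in $|w-x|\le2r$ and is bounded by $Cr^{-2}\le CN^3$. Thus $\|\mathcal DY\|_N\le CN^8$, where $\mathcal D$ is formed with $b=a$.

Lemma 3, with $b=a$, provides $K'\in U_N^a\otimes U_N^a$ with $\|Y-K'\|_N\le CN^{11}$. Put

$$K_1=v\otimes\psi-K'=v\otimes\beta\psi+(Y-K'),\qquad K_2=K-c_*\,\psi\otimes\psi-K_1^T,$$

where $T$ exchanges the variables. Both functions belong to $U_N^a\otimes U_{N+1}^a$. We have $\|K_1\|_*\le CN^{11}$ and $\|K_2\|_{N+1}\le CN^{11}$, so (32) gives $\|K_2\|_*\le CN^{13}$. Since $E$ is symmetric,

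$$E(K)=E(K_1)+E(K_2)+c_*E_{N+1,N+1}.$$

Combining (31) with (28) and (29) at level $N+1$, we obtain

$$\|A_{N+1}^\dagger E\|\le CN^{m+22}\|b-a\|_{C^2}^2+CN^{m+17}e^{3.8N}\varepsilon .$$

By (14) and the bound $\|b-a\|_{C^2}\le C$,

$$\|b-a\|_{C^2}^2\le CN^{34-2m}\|b-a\|^2+Ce^{3N}\varepsilon .$$

So $\|A_{N+1}^\dagger E\|$ is bounded by the right-hand side of (15).

It remains to replace $h$ by $b-a$. The standard product estimate in $H^m$ gives $\|h-(b-a)\|\le C\|b-a\|_\infty\|b-a\|$. By (14), this term obeys the same bound. □

## 4 Conclusions and Remarks

For the problem considered here, Newton's method needs no nonlinearity condition on a whole neighbourhood. It suffices to control the nonlinearity along the level sets of the previous projection. Projection in image space is what makes this usable, because the step (8) leaves data that are already fitted unchanged to first order.

The damping in Method A and the high order in Method B both serve to keep the iterates exponentially close to these level sets. We have not proved convergence for a single undamped step (8) per electrode.

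The value $m=60$ results from crude bookkeeping. Logarithmic rates are to be expected for EIT [22], but we do not claim that the exponent in (16) is optimal. We have assumed that all linear boundary value problems are solved exactly. The proofs use complex analysis and point electrodes in an essential way, and they do not cover higher dimensions or other electrode models.

## Appendix

*Proof.* (Lemma 1)

The function $v=v_j^a$ solves

$$\nabla\cdot(e^{2a}\nabla v)=-\nabla e^{2a}\cdot\nabla u_j^0,\qquad\partial_\nu v=0.$$

The right-hand side has mean zero. It is bounded uniformly in $j$, because $|\nabla a|\le C(1-|z|)$. Since $\operatorname{Re}e^{2a}\ge c$, the Lax–Milgram lemma and elliptic regularity give the bound. The operator and the right-hand side depend holomorphically on $a$, and hence so does $v$.

Testing (1) for $u_i^a$ with $v_j^b-v_j^a\in C^1(\bar D)$ gives

$$F_{ij}(b)-F_{ij}(a)=\int_De^{2a}\nabla u_i^a\cdot\nabla(u_j^b-u_j^a).$$

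The field $e^{2b}\nabla u_j^b-e^{2a}\nabla u_j^a$ is bounded and annihilates gradients of smooth functions. So it also annihilates $\nabla u_i^a$, as $u_i^a\in W^{1,1}(D)$. Subtraction gives (7). Symmetry follows by applying (7) to the pairs $(0,a)$ and $(a,0)$. □

*Proof.* (Lemma 2)

We restrict $\mathbf K$ to analytic discs whose boundaries lie in $\{w=z^*\}$. Lengths and areas on $\Sigma$ are spherical. In this proof $|\mathbf K|$ denotes $W_N(z)W_N(w)|K|$, and derivatives of $\mathbf K$ are measured with the same weight. The equations for $K$ give

$$|\bar\partial_z\mathbf K|(z,w)\le C|\mathbf K|(z^*,w),\qquad|\bar\partial_w\mathbf K|(z,w)\le C|\mathbf K|(z,w^*). \tag{33}$$

*(a) An inequality in one variable.* On the disc $|\xi|<1$ let $k\in W^{1,4}_{\rm loc}$, let $\phi$ be continuous and superharmonic, and suppose that $|k|e^{-\phi}\le1$. Put $G=-\log|\xi|$ and $\mathcal E=|\bar\partial k|e^{-\phi}$. Then

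$$|k(0)|^2e^{-2\phi(0)}\le\limsup_{|\xi|\to1}|k|^2e^{-2\phi}+C\int\big(|\nabla G|\,\mathcal E+G\,\mathcal E^2\big). \tag{34}$$

For smooth $k,\phi$ this follows from Green's formula and the identity

$$\partial\bar\partial(|k|^2e^{-2\phi})=2\operatorname{Re}\partial(\bar k\,\bar\partial k\,e^{-2\phi})+\big(|\partial k-2k\,\partial\phi|^2-|\bar\partial k|^2-2|k|^2\partial\bar\partial\phi\big)e^{-2\phi}.$$

The general case follows by mollification on smaller discs. The integral in (34) is conformally invariant.

*(b) The discs.* Fix $(z,w)$ with $w^*\ne z$. Let $t$ be a minimizer in (22), that is, a median of $\log([z,\cdot]/[w,\cdot])$ with respect to $\mu$. Then

$$|t|\le2\int\big|\log([z,x]/[w^*,x])\big|\,d\mu(x).$$

So $t$ is bounded, and it tends to zero as $[z,w^*]\to0$.

Choose a Möbius map $\xi$ with $|\xi(\zeta)|=e^{-t}[\zeta,z]/[\zeta,w^*]$. Let $B=\{|\xi|<1\}$ and let $\iota$ be the reflection in $\partial B$. Then $T\zeta=(\iota\zeta)^*$ is a Möbius map, with $Tz=w$ and $T\zeta=\zeta^*$ on $\partial B$. Define

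$$g(\zeta)=\int\bigg|\log\Big|\frac{\xi(x)-\xi(\zeta)}{1-\overline{\xi(\zeta)}\xi(x)}\Big|\bigg|\,d\mu(x).$$

This function is continuous on $\Sigma$, invariant under $\iota$, and zero on $\partial B$. As a function of $x$, the quotient is a Möbius map with zero $\zeta$ and pole $\iota\zeta$. So (22) gives $d(\zeta,T\zeta)\le g(\zeta)$, with equality at $\zeta=z$.

In $B$, the function $g$ is a Green potential with $\Delta g=-2\pi(\mu+\iota_*\mu)$. This cancels the curvature $2\pi(\mu+\iota_*\mu)$ of the weight $\log^+|\zeta|+\log^+|T\zeta|$. The resulting metric is flat. Hence, in a suitable holomorphic frame over $B$, the section $\mathbf K(\zeta,T\zeta)$ is a function $k$ with

$$|k|=|\mathbf K|(\zeta,T\zeta)\,e^{-ng}.$$

*(c) A concave perturbation of the weight.* Let $f(s)=1-e^{-s}$ and $\tau>0$. Put $H=|\mathbf K|e^{-nd-\tau f(d)}$, and normalize $K$ so that $\max H=1$. Let $\ell\ge f$ be the tangent line to $f$ at $d(z,w)$.

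Then $\phi=\tau\ell(g)$ is nonnegative and superharmonic in $B$. Moreover $|k|e^{-\phi}\le1$, and $|k|e^{-\phi}=H(z,w)$ at $\zeta=z$. By (33) and the reflection invariance of $d$,

$$\mathcal E\le Ce^{-\tau(\ell-f)(g)}\big(H(\zeta^*,T\zeta)+|T'(\zeta)|\,H(\zeta,\iota\zeta)\big).$$

Insert this in (34) and use $H\le1$. In the terms containing $|T'|$, substitute $\iota\zeta$ for $\zeta$. With $G=-\log|\xi|$ on all of $\Sigma$, we obtain

$$H(z,w)^2\le\Gamma(K)^2+C\int_\Sigma(|\nabla G|+|G|)\,e^{-\tau(\ell-f)(g)}\big(H(\zeta^*,T\zeta)+H(\iota\zeta,\zeta)\big). \tag{35}$$

By the formula for $|\xi|$, the functions $|\nabla G|+|G|$ are bounded in $L^{3/2}(\Sigma)$. They tend to zero in $L^1(\Sigma)$ as $[z,w^*]\to0$.

*(d) Compactness.* Suppose that the lemma is false. Then there are $K_j$, with varying $N$ and $a$, such that $\|K_j\|_{N_j}>je^j\,\Gamma(K_j)$. Take $\tau=j$ and normalize so that $\max H_j=1$. Then $\Gamma(K_j)\le1/j$.

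We claim that $H_j(z_j,w_j)\to0$ whenever $(z_j,w_j)\to(z,w)$, also along subsequences. This contradicts $\max H_j=1$.

*Case 1: $w=z^*$.* The claim follows from (35) and the convergence in $L^1$. If $w_j=z_j^*$, use $H_j(z_j,w_j)\le\Gamma(K_j)$ instead.

In the other cases we pass to a subsequence with $\xi_j\to\xi$. Then $\iota_j\to\iota$ and $g_j\to g$ pointwise. By uniform integrability, it suffices to show that the product of the last two factors in (35) tends to zero almost everywhere.

*Case 2: $w=z\ne z^*$.* Here $d(z,w)=0$, so $\partial B=\partial D$ and $\iota\zeta=\zeta^*$. Both arguments of $H_j$ in (35) tend to $(\zeta^*,\zeta)$, and Case 1 applies.

*Case 3: $w\ne z,z^*$.* Here $d_0=d(z,w)>0$ by (23). The exponential in (35) tends to zero outside $\{g=d_0\}$, so we must show that this set is null.

Since $t$ is a median and $d_0>0$, the circles $\partial B$ and $\partial D$ cross at two points. The circle $\iota(\partial D)$ passes through the same points. The function $g$ is harmonic on each of the lenses bounded by these circles, and it vanishes at their vertices. So it is not identically $d_0$ on any lens, and $\{g=d_0\}$ has measure zero. □

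*Proof.* (Lemma 3)

Let $\Phi_0=\frac12\log(1+|z|^2)+\frac12\log(1+|w|^2)$. The function $u=\Phi-\Phi_0$ is continuous on $\Sigma^2$ and invariant under both reflections. Averaging over rotations of the two spheres near the identity gives a smooth $\tilde u$ with $|\tilde u-u|\le1/n$ and $i\partial\bar\partial(\Phi_0+\tilde u)\ge0$.

For a constant $\tau\le n$, to be fixed below, put $\varphi=n\Phi_0+(n-\tau)\tilde u$. We use the $L^2$ norms with weight $e^{-2\varphi}$ for forms with values in $O(n)\boxtimes O(n)$. We have $i\partial\bar\partial\varphi\ge\tau\,i\partial\bar\partial\Phi_0$, and $\Sigma^2$ has positive Ricci curvature. So the Bochner–Kodaira–Nakano inequality ([8, Chapters VII, VIII]) gives

$$\|\bar\partial f\|_{L^2}^2+\|\bar\partial^*f\|_{L^2}^2\ge c\tau\|f\|_{L^2}^2$$

for all $(0,1)$-forms $f$ in the domains of both operators.

Let $\mathsf d_z,\mathsf d_w$ be the operators $\bar\partial+a_z(\cdot)^\sigma$ in $z$ and $\bar\partial+b_w(\cdot)^\sigma$ in $w$, transferred to sections by multiplication with $P(z)P(w)$. Define

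$$\mathsf d_0\mathbf Y=\mathsf d_z\mathbf Y\,d\bar z+\mathsf d_w\mathbf Y\,d\bar w,\qquad \mathsf d_1(f_1d\bar z+f_2d\bar w)=(\mathsf d_zf_2-\mathsf d_wf_1)\,d\bar z\wedge d\bar w.$$

Since $\mathsf d_z$ and $\mathsf d_w$ act on different variables, $\mathsf d_1\mathsf d_0=0$.

The reflections change $(n-\tau)\tilde u$ by at most 2. So $\mathsf d_0$ and $\mathsf d_1$ differ from $\bar\partial$ by operators whose norms are bounded independently of $n$ and $\tau$. We can therefore fix $\tau=\tau(m,R)$ such that

$$\|\mathsf d_1f\|_{L^2}^2+\|\mathsf d_0^*f\|_{L^2}^2\ge\|f\|_{L^2}^2.$$

By duality ([12, Lemma 4.1.1]), every $f\in\mathcal N(\mathsf d_1)$ equals $\mathsf d_0\mathbf Z$ for some $\mathbf Z$ with $\|\mathbf Z\|_{L^2}\le\|f\|_{L^2}$. Apply this to $f=\mathsf d_0\mathbf Y$. Since $|\varphi-n\Phi|\le C$, we get $\|\mathbf Z\|_{L^2}\le C\|\mathcal DY\|_N$.

In one variable, $\mathsf d_z:H^1\to L^2$ is a compact perturbation of $\bar\partial$ on $O(n)$, so it has index $n+1=N$. For large $n$ its adjoint is injective, by the same Bochner inequality on $\Sigma$. Its kernel thus has dimension $N$ and equals $PU_N^a$. The same holds for $\mathsf d_w$ and $U_N^b$. It follows that $K=Y-Z\in U_N^a\otimes U_N^b$.

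In particular $Z$ is admissible, and (27) gives

$$\|Z\|_N\le Cr^{-2}\|\mathcal DY\|_N+Cr\big(\|\mathcal DY\|_N+\|Z\|_N\big).$$

For large $N$ the last term is absorbed. Finally, $r^{-2}\le CN^3$. □

*Proof.* (Lemma 4)

*(a) An approximate solution near the diagonal.* Extend $h$ by zero. For pairs $\phi=(\phi_1,\phi_2)$ on $\mathbb C$ let

$$\mathcal L^a\phi=(\bar\partial\phi_1+a_z\phi_2,\ \partial\phi_2+a_{\bar z}\phi_1).$$

In $\mathcal L^a$ and $\mathcal L^b$, the coefficients are extended by zero outside $D$. We construct a $2\times2$ matrix function

$$Q_{\alpha\beta}(z,w)=\sum_{i+j\le M}Q_{\alpha\beta}^{ij}(z)\frac{(w-z)^i(\bar w-\bar z)^j}{i!\,j!},\qquad Q_{12}^{00}=Q_{21}^{00}=\bar h,$$

such that, for $|z|,|w|\le3$,

$$|Q|\le C\sum_{j\le M}\|h\|_{C^j}|z-w|^j,\qquad|\mathcal L_z^aQ|+|\mathcal L_w^bQ|\le C\|h\|\,|z-w|^M. \tag{36}$$

Here $\mathcal L_z^a$ acts on the first index and $\mathcal L_w^b$ on the second.

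Call $Q_{\alpha1}^{i0}$ and $Q_{\alpha2}^{0i}$ the *free* coefficients. We require the Taylor coefficients of $\mathcal L_w^bQ$ at $w=z$ to vanish below order $M$. This means that, for $i+j<M$,

$$Q_{\alpha1}^{i,j+1}=-\partial_w^i\bar\partial_w^j(b_wQ_{\alpha2})\big|_{w=z},\qquad Q_{\alpha2}^{i+1,j}=-\partial_w^i\bar\partial_w^j(b_{\bar w}Q_{\alpha1})\big|_{w=z}. \tag{37}$$

These equations express every coefficient that is not free in terms of coefficients of lower order.

The free coefficients of $\mathcal L_z^aQ$ of order $i<M$ vanish if

$$\bar\partial Q_{11}^{i0}=Q_{11}^{i1}-a_zQ_{21}^{i0},\qquad\partial Q_{22}^{0i}=Q_{22}^{1i}-a_{\bar z}Q_{12}^{0i}, \tag{38}$$

$$Q_{21}^{i+1,0}=\partial Q_{21}^{i0}+a_{\bar z}Q_{11}^{i0},\qquad Q_{12}^{0,i+1}=\bar\partial Q_{12}^{0i}+a_zQ_{22}^{0i}. \tag{39}$$

Suppose that all coefficients of order at most $i$ are known, except $Q_{11}^{i0}$ and $Q_{22}^{0i}$. By (37), the right-hand sides of (38) involve only known coefficients of $Q_{12}$ and $Q_{21}$, and they are supported in $\bar D$. Solve (38) by convolution with $1/(\pi z)$ and $1/(\pi\bar z)$. These convolutions are bounded in every $C^k$ norm on such functions. Then (37) and (39) advance the induction. At the end put $Q_{11}^{M0}=Q_{22}^{0M}=0$.

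Since $a,b\in C^{M+2}$, a coefficient of order $l$ has $C^k$ norm at most $C\|h\|_{C^{k+l}}$ whenever $k+l\le M+1$. This gives the bounds for $Q$ and $\mathcal L_w^bQ$ in (36).

Next, $\mathcal L_w^b\mathcal L_z^aQ=\mathcal L_z^a\mathcal L_w^bQ$ has vanishing Taylor coefficients below order $M-1$. So the coefficients of $\mathcal L_z^aQ$ of order less than $M$ obey the recursion (37). The free ones among them vanish, and hence they all vanish. This proves (36).

*(b) Transfer to the sphere.* Let $\chi$ be a real cutoff function, equal to one for $|z|\le2$ and to zero for $|z|\ge3$. Put $\vartheta=\chi/(1-z^L)$ and

$$J\phi(z)=(\vartheta\phi_1)(z)-z^{-2}(\bar\vartheta\phi_2)(z^*).$$

Then $(J\phi)^\sigma(z)=(\bar\vartheta\phi_2)(z)-\bar z^{-2}(\vartheta\phi_1)(z^*)$. Since $1-z^L$ divides $P$, the function $Y=(J\otimes J)Q$ is admissible.

For $z\in D$, direct computation gives

$$\begin{aligned}\bar\partial J\phi+a_z(J\phi)^\sigma={}&\vartheta(\mathcal L^a\phi)_1+|z|^{-4}\big(\bar\vartheta(\mathcal L^a\phi)_2+\phi_2\,\partial\bar\vartheta\big)(z^*)\\&+a_z\big((\bar\vartheta-\vartheta)\phi_2-\bar z^{-2}(\vartheta\phi_1)(z^*)\big).\end{aligned}$$

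The value of the left-hand side at $z^*$ is $|z|^4\big(\partial(J\phi)^\sigma+a_{\bar z}J\phi\big)(z)$. This is given by the same formula with the roles of the two components exchanged. By (21), for $z\in D$,

$$|P\vartheta|\le CN,\qquad|P(z)|\big(|\vartheta(z)-1|+|\vartheta(z^*)|\big)\le CN|z|^L. \tag{40}$$

Moreover $|\nabla a|\,|z|^{L/2}\le C(1-|z|)^M|z|^{L/2}\le CN^{-M}$. The function $\partial\bar\vartheta$ is $O(|z|^{-L})$ and is supported in $2\le|z|\le3$.

Let $\Theta(z)=\max(1,|z|)^{-L/2}$ for $|z|\le3$, and $\Theta=0$ elsewhere. The preceding bounds give, for all $z$,

$$W_N|J\phi|(z)\le CN\sum_{\zeta\in\{z,z^*\}}\Theta(\zeta)|\phi(\zeta)|,$$

$$W_N|\mathcal D^aJ\phi|(z)\le CN\sum_{\zeta\in\{z,z^*\}}\Theta(\zeta)\big(|\mathcal L^a\phi|+N^{-M}|\phi|\big)(\zeta).$$

The same holds with $b$ in place of $a$. By (23) and reflection invariance,

$$\Theta(\zeta)\Theta(\zeta')e^{-nd(\zeta,\zeta')}\le e^{-cN|\zeta-\zeta'|}.$$

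Apply the two bounds in each variable, and use (36) together with $s^Me^{-cNs}\le CN^{-M}$. This proves the estimates for $\|Y\|_N$ and $\|\mathcal DY\|_N$.

*(c) The density.* The terms of $\kappa[Y](z)$ with no reflected argument add up to

$$2|\vartheta|^2(Q_{12}+Q_{21})(z,z)=4|\vartheta|^2\bar h.$$

Every other term contains $\vartheta(z^*)$ or its conjugate, and $Q$ is evaluated there at points of $\{z,z^*\}^2$. By (36) and (40),

$$|P|^2\,|\kappa[Y]-4\bar h|\le CN^2|z|^L\sum_{j\le M}\|h\|_{C^j}(1-|z|)^j.$$

By (21) and $|h|\le C\|h\|(1-|z|)^{M+2}$, we also have $|h|/|P|^2\le CN^2\|h\|(1-|z|)^M$. Multiplying these two inequalities and using $|z|^L(1-|z|)^{M+j}\le CN^{-M-j}$ proves the last assertion. □

## References

[1] G.S. Alberti, M. Santacesaria, *Calderón's inverse problem with a finite number of measurements*, Forum Math. Sigma 7 (2019), e35.

[2] S. Arridge, S. Moskow, J.C. Schotland, *Inverse Born series for the Calderon problem*, Inverse Problems 28 (2012), 035003.

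[3] L. Borcea, V. Druskin, F. Guevara Vasquez, A.V. Mamonov, *Resistor network approaches to electrical impedance tomography*, arXiv:1107.0343.

[4] R.M. Brown, G. Uhlmann, *Uniqueness in the inverse conductivity problem for nonsmooth conductivities in two dimensions*, Comm. Partial Differential Equations 22 (1997), 1009–1027.

[5] J.-P. Calvi, V.M. Phung, *On the Lebesgue constant of Leja sequences for the unit disk and its applications to multivariate interpolation*, J. Approx. Theory 163 (2011), 608–622.

[6] L. Chesnel, N. Hyvönen, S. Staboulis, *Construction of invisible conductivity perturbations for the point electrode model in electrical impedance tomography*, arXiv:1412.6768.

[7] M.V. de Hoop, L. Qiu, O. Scherzer, *Local analysis of inverse problems: Hölder stability and iterative reconstruction*, Inverse Problems 28 (2012), 045001.

[8] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, Grenoble, 2012.

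[9] P. Deuflhard, G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. 16 (1979), 1–10.

[10] M. Hanke, B. Harrach, N. Hyvönen, *Justification of point electrode models in electrical impedance tomography*, Math. Models Methods Appl. Sci. 21 (2011), 1395–1413.

[11] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.

[12] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990.

[13] L. Hörmander, J. Wermer, *Uniform approximation on compact sets in $\mathbb C^n$*, Math. Scand. 23 (1968), 5–21.

[14] B. Kaltenbacher, *A projection-regularized Newton method for nonlinear ill-posed problems and its application to parameter identification problems with finite element discretization*, SIAM J. Numer. Anal. 37 (2000), 1885–1908.

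[15] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[16] B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.

[17] S. Kindermann, *On the tangential cone condition for electrical impedance tomography*, arXiv:2105.02635.

[18] M. Klimek, *Pluripotential Theory*, Clarendon Press, Oxford, 1991.

[19] K. Knudsen, M. Lassas, J.L. Mueller, S. Siltanen, *Regularized D-bar method for the inverse conductivity problem*, Inverse Probl. Imaging 3 (2009), 599–624.

[20] A. Lechleiter, A. Rieder, *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems 24 (2008), 065009.

[21] N.G. Lloyd, *Degree Theory*, Cambridge University Press, Cambridge, 1978.

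[22] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems 17 (2001), 1435–1444.
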